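# Spectrum-Preserving Token Merging from a Trace Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Token merging speeds up Transformers by fusing similar tokens. Tran et al. (2024) analyze it as graph coarsening. Their main theorem says that, as token classes concentrate, the spectral distance vanishes for the energy-based method PiToMe but is likely to persist for ToMe. We give a short proof based on an exact formula: on a cosine-distance graph, the spectral distance of any coarsening equals the normalized association of its partition. The formula follows from eigenvalue interlacing, replaces all perturbation estimates, and yields both halves of the theorem.

The printed statement needs qualification, because its most literal reading is false, as we show by examples. We prove it with the simplified energy and the meaning of "high probability" adopted in its original proof, and with the ToMe limit taken along subsequences. We also obtain explicit constants, and a probability exponentially close to one when ToMe removes a fixed fraction of the tokens using one split.

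## 1 Introduction

The cost of self-attention is quadratic in the number of tokens, so it pays to merge redundant ones. ToMe [2] splits the tokens into two sets and merges the most similar pairs across the split. PiToMe [1] first ranks the tokens by an *energy score* and merges only the highest-ranked ones. Theorem 1 of [1] compares the two methods through the spectral distance SD, which measures how far merging moves the normalized Laplacian eigenvalues of the token graph.

The proof in [1, Appendix E] tracks this distance one merge at a time. It bounds differences of adjacency rows by a case analysis and bounds the Laplacian perturbation by a second one. It then applies a matrix norm inequality and Weyl's inequality, and sums over the merges. These steps give only upper bounds, whereas the claim about ToMe needs a lower bound. They also perturb the combinatorial Laplacian, although SD is defined by the normalized one.

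In this work, we compute the distance exactly. For every partition $\mathcal P$ of the tokens,

$$
\mathrm{SD}(\mathcal G,\mathcal G_c)=\sum_{S\in\mathcal P}\frac{w(S,S)}{\operatorname{vol}(S)},\tag{1}
$$

where $w(S,S)$ is the weight inside the block $S$ and $\operatorname{vol}(S)$ is its total degree. The sum is small if no block mixes two classes, and is bounded away from zero otherwise. Our contributions are:

- A proof of Eq. (1) from Cauchy interlacing.
- A short deduction of both parts of the theorem. It uses no lemma of [1] and does not need the cardinality assumption (A3) made there.
- Examples showing why the printed statement must be qualified (Section 4).

## 2 Related Work

**Token Merging.** Bipartite soft matching is due to Bolya et al. [2]. The energy score, the theorem, and the plan of showing that PiToMe merges within classes while ToMe may not are due to Tran et al. [1]. StructSAM [5] states an analogue for a different algorithm, and expresses the failure of its baselines as a positive lower limit. We know of no proof of the PiToMe theorem besides the original.

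**Spectral Graph Coarsening.** Jin, Loukas and JaJa [3] introduced the lifted spectral distance and bounded it by a sum of row differences over successive merges. They also record the factorization of the lifted Laplacian and the interlacing property used below; see also [6, 7]. The closest idea to ours is that of Chen et al. [4], who use interlacing to turn a sum of eigenvalue differences into a trace for positive semidefinite similarity matrices. Our step is to notice that the same mechanism computes the full lifted distance on token graphs. It applies because cosine distance is of negative type in the sense of Schoenberg [8]. The right side of Eq. (1) is the normalized association of Shi and Malik [9].

## 3 Methodology

### 3.1 Token Merging Formulation

The token graph $\mathcal G$ has nonzero key vectors $v_1,\dots,v_N$ as nodes, and weights $\mathbf W[a,b]=1-\cos(v_a,v_b)$. Its degrees are $d_a=\sum_b\mathbf W[a,b]$, and $\mathbf D=\operatorname{diag}(d_a)$. Its normalized Laplacian is $\mathcal L=\mathbf I-\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$. For sets of tokens $S,T$, write

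$$
w(S,T)=\sum_{a\in S,\,b\in T}\mathbf W[a,b],\qquad \operatorname{vol}(S)=\sum_{a\in S}d_a .
$$

During merging, each node is a set of original tokens. The similarity of distinct nodes is one minus their coarse edge weight. This is their mean cosine, $\operatorname{sim}(S,T)=1-w(S,T)/(|S||T|)$.

To remove $k$ of $s$ nodes, **ToMe** splits them into sets $\mathcal A$ and $\mathcal B$ of sizes $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$. It links each node of $\mathcal A$ to its most similar node of $\mathcal B$, and merges along the $k$ best links. No law for the split is specified in [1]. We take each split to be uniformly random and independent of the keys and of earlier splits.

### 3.2 Energy-based Merging

Given a margin $m$, **PiToMe** sorts the $s$ nodes by decreasing energy

$$
E_S=\frac1s\sum_{T\ne S}f_m(\operatorname{sim}(S,T)),\qquad f_m(x)=x\ \text{ for }x\ge m.
$$

Among the first $2k$ nodes, those in odd positions form $\mathcal A$ and the others form $\mathcal B$. Each node of $\mathcal A$ is merged with its most similar node of $\mathcal B$. For $k=1$, this merges the two nodes of highest energy.

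Below the margin, the algorithm in [1] uses the tail $f_m(x)=\alpha(e^{x-m}-1)$. The proof in [1, Appendix E.5] replaces this tail by a negative constant $\beta$. We need less, namely that at each step, for some $\beta\le0$,

$$
\beta-1/N\le f_m(x)\le\beta\qquad\text{for }x<m.\tag{2}
$$

This covers every nonpositive constant tail, and the exponential tail with $0\le\alpha\le1/N$. The original proof also replaces all between-class cosines in $\mathbf W$ by $\beta$. We leave $\mathbf W$ unchanged.

### 3.3 Connection to Graph Coarsening

**Definition 1 (Graph Coarsening).** For a partition $\mathcal P$ of the tokens, the coarse graph $\mathcal G_c$ has the blocks as nodes, with weights $\mathbf W_c[S,T]=w(S,T)/(|S||T|)$.

**Definition 2 (Graph Lifting).** The lifted graph has the original $N$ nodes, with weights $\mathbf W_l[a,b]=\mathbf W_c[S,T]$ for $a\in S$ and $b\in T$. Its normalized Laplacian is $\mathcal L_l$.

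The spectral distance is $\mathrm{SD}(\mathcal G,\mathcal G_c)=\sum_{i=1}^N|\lambda_i-\lambda_{li}|$, where $\lambda_i$ and $\lambda_{li}$ are the sorted eigenvalues of $\mathcal L$ and $\mathcal L_l$.

Fix $2\le n<N$. As in [1], the *true partition* $\mathcal P_0^{(s)}$ has $s$ blocks. Step $s=N,\dots,n+1$ joins two of them to give $\mathcal P_0^{(s-1)}$. We call the blocks of $\mathcal P_0=\mathcal P_0^{(n)}$ *classes*. The keys may be random and depend on a parameter $t\to\infty$. The assumptions are:

- **(A1)** $\mathbb E[\cos(v_a,v_b)]\to1$ whenever $a$ and $b$ are in the same class.
- **(A2)** Each level $s=n,\dots,N-1$ has a margin $m_s$ such that $\cos(v_a,v_b)\ge m_s$ within the blocks of $\mathcal P_0^{(s)}$, and $\cos(v_a,v_b)<m_s$ between them. The last margin $m=m_n<1$ is a constant. The others may depend on the keys.

A margin determines its partition, so different levels necessarily have different margins. Assumption (A3) of [1] only lists the blocks in order of size, and we omit it.

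**Theorem 1 (Spectrum Consistency of Token Merging).** *Assume (A1) and (A2). Let $\mathcal G^{(n)}_{\rm PiToMe}$ and $\mathcal G^{(n)}_{\rm ToMe}$ be obtained from $\mathcal G$ by merging one pair at each step $s=N,\dots,n+1$, where PiToMe uses the margin $m_{s-1}$ and a tail satisfying (2). Put*

$$
c=\frac{1-m}{N^2},\qquad p=\frac{n-1}{2n}.
$$

1. *$\mathrm{SD}(\mathcal G,\mathcal G^{(n)}_{\rm PiToMe})\to0$ in mean, and hence in probability.*
2. *For every $t$, we have $\mathrm{SD}(\mathcal G,\mathcal G^{(n)}_{\rm ToMe})\ge c$ with probability at least $p$. Every subsequence of these distances has a further subsequence converging in distribution, and every such limit $C\ge0$ satisfies $\mathbb P(C\ge c)\ge p$.*

*If ToMe instead takes all $N-n\le N/2$ pairs from a single split, part 2 holds with $p=1-(N+1)(2/3)^{N-n}$.*

In [1, Proposition 2], "high probability" is spelled out as positive probability, which the bound $p\ge1/4$ strengthens. Intuitively, the energy always finds the next true pair, while a split that ignores the keys may put that pair on one side. The proof is in Appendix A.

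## 4 Ablation Studies of the Assumptions

The distances below are computed from Eq. (1). All vectors $e_\bullet$ are orthonormal. Nothing in this section is used in the proof.

**The assumptions can be met.** For any chain of true partitions, let $S_s(a)$ be the block of $a$ at level $s$, and put $v_a=e_{n,S_n(a)}+t^{-1}\sum_{s>n}e_{s,S_s(a)}$. The cosine of two keys increases strictly with the number of levels at which they share a block. Thus (A1) and (A2) hold for large $t$, with $m=1/2$.

**The tail must be restricted.** Let $v_1=v_2=e_1$, let $v_j=e_2+e_j$ for $3\le j\le N$, and let $n=N-1$. The only nontrivial class is $\{1,2\}$, and the separating margins are those in $(1/2,1]$. For each of them, the exponential tail with $\alpha>0$ gives

$$
N(E_3-E_1)=\alpha\big[(N-3)e^{-m}(\sqrt e-1)+e^{-m}-1\big]-1>\frac{\alpha(N-8)}5-1 .
$$

If $\alpha(N-8)\ge5$, PiToMe therefore merges two of $v_3,\dots,v_N$, and $\mathrm{SD}=1/(N+1)$ for all $t$. In particular, **part 1 is false for the exponential tail with $\alpha=1$ and $N\ge13$**. The range $\alpha\le1/N$ has the best possible order in $N$.

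**The ToMe limit need not exist.** Take $N=4$, $n=3$, $v_1=v_2=e_1$ and $v_3=e_2$. Let $v_4=e_3$ for even $t$ and $v_4=-e_2$ for odd $t$. With probability $2/3$, the split separates tokens 1 and 2, and $\mathrm{SD}=0$. Otherwise SD is $2/5$ for even $t$ and $1/3$ for odd $t$. So subsequences are needed, $C$ is random, and the bound $p=1/3$ is attained.

**The last level needs a fixed margin.** If no assumption is made at level $n$, then $N$ orthonormal keys with $n=N-1$ give $\mathrm{SD}=1/(N-1)$ for any merge. If the margin may tend to one, take planar unit keys at angles $0,1/t,3/t$. Even the correct merge of the first two gives $\mathrm{SD}\to2/15$. Finally, $n=1$ always gives $\mathrm{SD}=1$.

**A margin at the last level alone is not enough.** Take two classes in orthogonal planes, each made of unit keys at angles $-1/t,0,1/t$. With margin $1/2$ and large $t$, the two middle keys have the highest energy. PiToMe's first merge therefore mixes the classes. Appendix B gives a positive result for a single margin when class sizes are distinct.

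## 5 Conclusion

On a cosine-distance graph, coarsening and lifting move all normalized Laplacian eigenvalues in the same direction. The spectral distance is therefore a difference of traces, and comparing PiToMe with ToMe reduces to asking whether a merge mixes two classes.

**Limitations and Future Works.** Theorem 1 does not cover the value $\alpha=1$ used in the experiments of [1], since the conclusion is false there. It would be useful to find realistic conditions on the keys that restore it. Like the original theorem, ours concerns one token graph and does not model how keys change between layers.

---

# Supplement

## A Proof of Theorem 1

### A.1 Outline of Proof

Proposition 1 computes the distance for any partition. Propositions 2 and 3 say whether the two algorithms find the true one. Let $\delta$ be the largest weight $\mathbf W[a,b]$ within a class. It is at most the sum of these finitely many nonnegative weights, so (A1) gives $\mathbb E\delta\to0$.

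**Proposition 1.** *If all degrees are positive, Eq. (1) holds for every partition $\mathcal P$.*

**Proposition 2.** *If $\delta<1/N$, PiToMe outputs $\mathcal P_0$.*

**Proposition 3.** *In either schedule, ToMe outputs $\mathcal P_0$ with probability at most $1-p$, for the corresponding $p$ in Theorem 1.*

**Proof of Theorem 1.** Weights between classes exceed $1-m$ by (A2). Since there are at least two classes, so do all degrees. If every block of $\mathcal P$ lies within a class, Eq. (1) gives

$$
\mathrm{SD}\le\sum_{S\in\mathcal P}\frac{|S|^2\delta}{|S|(1-m)}=\frac{N\delta}{1-m}.\tag{3}
$$

Each term of (1) is at most one, so $\mathrm{SD}\le n$ for every partition with $n$ blocks. By Proposition 2 and Markov's inequality,

$$
\mathbb E\,\mathrm{SD}(\mathcal G,\mathcal G^{(n)}_{\rm PiToMe})\le\Big(\frac N{1-m}+nN\Big)\mathbb E\delta\to0 .
$$

For part 2, a partition with $n$ blocks other than $\mathcal P_0$ cannot refine $\mathcal P_0$, so one of its blocks $S$ meets two classes. Then $w(S,S)\ge2(1-m)$ and $\operatorname{vol}(S)\le2N^2$, and (1) gives $\mathrm{SD}\ge c$. By Proposition 3, this happens for ToMe with probability at least $p$. The laws of the distances live on the compact interval $[0,n]$, so subsequential limits exist. The probability bound passes to each limit because $[c,n]$ is closed. ∎

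If the cosines converge and ToMe's partition is eventually constant, no subsequence is needed. The limit is then the right side of (1) at the limiting weights.

### A.2 Proof of Proposition 1

We use **Cauchy interlacing** [7]: if $\mathbf M$ is symmetric with eigenvalues $\mu_1\ge\dots\ge\mu_N$, and $\mathbf Q\in\mathbb R^{N\times n}$ has orthonormal columns, then the eigenvalues $\nu_1\ge\dots\ge\nu_n$ of $\mathbf Q^\top\mathbf M\mathbf Q$ satisfy $\mu_i\ge\nu_i\ge\mu_{i+N-n}$.

Let $n=|\mathcal P|$, $\mathbf M=\mathbf I-\mathcal L$ and $\mathbf M_l=\mathbf I-\mathcal L_l$. For tokens $a$ and blocks $S,T$, define

$$
\mathbf H[S,T]=\frac{w(S,T)}{\sqrt{\operatorname{vol}(S)\operatorname{vol}(T)}},\qquad
\mathbf Q[a,S]=\mathbb 1_{a\in S}\sqrt{\frac{d_a}{\operatorname{vol}(S)}},\qquad
\mathbf R[a,S]=\frac{\mathbb 1_{a\in S}}{\sqrt{|S|}} .
$$

Both $\mathbf Q$ and $\mathbf R$ have orthonormal columns. The lifted degree of $a\in S$ is $\operatorname{vol}(S)/|S|$, so comparing entries gives

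$$
\mathbf H=\mathbf Q^\top\mathbf M\mathbf Q,\qquad \mathbf M_l=\mathbf R\mathbf H\mathbf R^\top .
$$

Hence the eigenvalues $\nu_i$ of $\mathbf H$ interlace the eigenvalues $\mu_i$ of $\mathbf M$, and the spectrum of $\mathbf M_l$ consists of the $\nu_i$ and $N-n$ zeros. Both $\mathbf M$ and $\mathbf H$ are similar to stochastic matrices, so $\mu_1=\nu_1=1$.

Whenever $\sum_a x_a=0$,

$$
x^\top\mathbf Wx=-\Big\|\sum_a x_a\frac{v_a}{\|v_a\|}\Big\|^2\le0 .
$$

Thus $\mathbf M=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ is negative semidefinite on a hyperplane, and so $\mu_2\le0$. It follows that $\nu_i\le\mu_i\le0$ for $i\ge2$. The two spectra, in decreasing order, are therefore

$$
\begin{array}{lccc}
\mathbf M_l:&1,&0,\ \dots,\ 0,&\nu_2,\ \dots,\ \nu_n,\\
\mathbf M:&1,&\mu_2,\dots,\mu_{N-n+1},&\mu_{N-n+2},\dots,\mu_N .
\end{array}
$$

Each upper entry is at least the entry below it, by $\mu_2\le0$ in the middle group and by interlacing in the last. The absolute values in SD can thus be dropped. Since $\mathbf W$ has zero diagonal, $\operatorname{tr}\mathbf M=0$, and

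$$
\mathrm{SD}=\operatorname{tr}\mathbf M_l-\operatorname{tr}\mathbf M=\operatorname{tr}\mathbf H=\sum_{S\in\mathcal P}\frac{w(S,S)}{\operatorname{vol}(S)}.\qquad∎
$$

### A.3 Proof of Proposition 2

Suppose that the nodes before step $s$ are the blocks of $\mathcal P_0^{(s)}$, as is true for $s=N$. Let $S,T$ be the two that are joined in $\mathcal P_0^{(s-1)}$. Averaging (A2) shows that they are the only pair with similarity at least $m_{s-1}$. Also $\operatorname{sim}(S,T)\ge1-\delta>1-1/N$. For any other node $U$, condition (2) gives

$$
s\min(E_S,E_T)>1-\frac1N+(s-2)\Big(\beta-\frac1N\Big)>(s-1)\beta\ge sE_U ,
$$

where the middle inequality uses $s\le N$ and $\beta\le0$. So PiToMe merges $S$ and $T$, and induction finishes the proof. ∎

The same argument applies if cosines are recomputed from averaged keys, provided (A1), (A2) and $\delta$ are read as referring to those merged nodes too.

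### A.4 Proof of Proposition 3

**One pair per step.** Condition on the keys and on all steps but the last. At most one pair of the remaining $s=n+1$ nodes yields $\mathcal P_0$ when merged. ToMe can merge that pair only if the split separates it, which has probability

$$
\frac{2\lceil s/2\rceil\lfloor s/2\rfloor}{s(s-1)}\le\frac{n+1}{2n}=1-p .
$$

**A single split.** Every non-singleton output block has exactly one token in $\mathcal B$. For the output to be $\mathcal P_0$, every class of size $q\ge2$ must have this property. If sides are assigned by independent fair coins, these events are independent, with probabilities $q2^{-q}\le(2/3)^{q-1}$. Their product is at most $(2/3)^{N-n}$. The uniform split is this assignment conditioned on $|\mathcal B|=\lfloor N/2\rfloor$, a most likely value among $N+1$ possibilities. Conditioning therefore multiplies the bound by at most $N+1$. ∎

## B Extension to Several PiToMe Merges at Once

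This section is not needed for Theorem 1. It treats one call of PiToMe with a single margin and arbitrary $k$, under a strict form of (A3). The last example of Section 4 shows that ties in class size cannot be allowed in general.

**Proposition 4.** *Suppose that a margin $m<1$ separates the tokens into at least two classes as in (A2), that (2) holds, and that $\delta<1/N$. Suppose also that the non-singleton classes have distinct sizes and together contain at least $2k$ tokens. Then one call of PiToMe removing $k$ tokens merges only within classes, and $\mathrm{SD}\le N\delta/(1-m)$.*

**Proof.** Let $a$ lie in a class of size $q$. Each of the $N-1$ terms of $NE_a$ lies in $[1-1/N,1]$ for a classmate, and in $[\beta-1/N,\beta]$ otherwise. Hence

$$
g(q)-1<NE_a\le g(q),\qquad g(q)=(q-1)+(N-q)\beta .
$$

Since $g(q+1)-g(q)\ge1$, larger classes precede smaller ones in the energy order. Each non-singleton class thus occupies an interval of positions, and these intervals cover the first $2k$ positions. A token in an odd position $j<2k$ then has a classmate in position $j-1$ or $j+1$, and that classmate is in $\mathcal B$. By the margin condition, the token's most similar node in $\mathcal B$ is a classmate. The bound follows from (3). ∎
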